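# Confidence Regions Without Smoothness Assumptions for a Varying-Coefficient Model With Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct confidence regions for the coefficient curve $\beta(t)$ of a longitudinal varying-coefficient model that require no smoothness of $\beta$. Each subject is seen at two or more iid times, independent of the subject's trajectory. The other inputs are a moment bound and a lower bound on the eigenvalues of the covariate moment matrix. The regions are $L_2$ balls around any bounded estimator fitted to other subjects, and their coverage holds in finite samples. With cross-sectional data such regions cannot shrink. With longitudinal data they can, because differences between close visits bound the smoothing bias.

Suppose that the residual scores consist of a process with Hölder increments of order $\alpha$ and a measurement error of size $\tau$, both in a high moment norm. Then the radius is at most of the order of the actual estimation error plus $\tau+r_n$. Here $r_n$ is $n^{-2\alpha/(4\alpha+1)}$ for $1/4<\alpha<1/2$, $(n\log n)^{-1/3}$ for $\alpha=1/2$, and $n^{-2\alpha/3}$ for $1/2<\alpha<3/4$. Neither $\alpha$ nor $\tau$ needs to be known. For Gaussian errors of Matérn type and a bounded number of visits, we prove that $\tau+r_n$ cannot be improved. For the other $\alpha\in(0,1)$, the bounds agree up to a logarithm or an arbitrarily small power of $n$. In the same Gaussian setting with a known positive measurement error variance, the optimal order is $n^{-\alpha/(4\alpha+1)}$.

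KEY WORDS: Distribution-free inference; Honest confidence set; Measurement error; Smoothing bias; Within-subject correlation.

## 1. INTRODUCTION

Longitudinal studies follow independent subjects over time. The $j$th visit of the $i$th subject, $j=1,\ldots,n_i$, yields a time $t_{ij}$, a covariate vector $X_{ij}=X_i(t_{ij})\in R^d$, and an outcome $Y_{ij}$. A standard description of such data is the varying-coefficient model

$$Y_{ij}=X_i^T(t_{ij})\beta(t_{ij})+Z_i(t_{ij})+W_{ij},\tag{1}$$

where $Z_i$ is a mean 0 process and the $W_{ij}$ are independent measurement errors with variance $\tau^2\ge0$ (Hoover, Rice, Wu, and Yang 1998).

A confidence region for $\beta$ must account for smoothing bias. Wu, Chiang, and Hoover (1998) did so by estimating second derivatives or by undersmoothing, and they passed from a grid to the whole interval with a known bound on a derivative of $\beta$. Later work supplied asymptotically exact bands (Ma, Yang, and Carroll 2012; Gu, Wang, Härdle, and Yang 2014) and rates from sparse to dense sampling (Cai and Yuan 2011; Zhang and Wang 2016). All of these results presuppose that the curve is smooth.

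For cross-sectional data some such hypothesis is unavoidable. Call a region *honest* over a class of laws if it has the nominal coverage under every law in the class. Honest pointwise intervals cannot adapt to unknown smoothness (Low 1997). Honest $L_2$ balls adapt to a limited extent, given a smoothness class that is known to contain the curve (Robins and van der Vaart 2006; Bull and Nickl 2013; Aronow and Lopatto 2026). With no such class, the best radius is $n^{-1/4}$, and attaining it requires accurate knowledge of the error variance (Li 1989; Baraud 2004). If the error law is also unknown and the design is continuous, honest regions do not shrink at all (Barber 2020; Lee and Barber 2021). The reason is that a rapidly oscillating curve looks like noise.

The purpose of this article is to show that a second visit changes this conclusion, and to determine by how much. The idea is clearest when (1) has only an intercept. For a fixed estimate $\hat\beta$, put $g=\beta-\hat\beta$. Residuals $e$ and $e'$ from one subject at times $t$ and $t'$ satisfy

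$$E(e-e')^2=\{g(t)-g(t')\}^2+E\{Z(t)-Z(t')\}^2+2\tau^2.\tag{2}$$

Every term on the right is nonnegative. Close pairs of visits therefore bound the fine oscillations of $g$, which no smoother can see. Wu et al. (1998) distinguished the error variance $\sigma^2(t)$ from the limiting within-subject covariance $\rho_\varepsilon(t)$, and used $\rho_\varepsilon\le\sigma^2$ to bound the variance of their estimator. By (2), the same gap $\sigma^2-\rho_\varepsilon=\tau^2$ governs what the data can say about its bias.

Assuming iid visit times and known moment and eigenvalue bounds, we construct a ball that is honest over all measurable $\beta$ and all within-subject dependence structures of the kind described in Section 2.1. With bounded covariates and no measurement error, it shrinks whenever its center is consistent. When the errors have Hölder increments of order $\alpha$, in the sense of Section 3, the price of assuming nothing about $\beta$ is an additive term $\tau+r_n$. Table 1 compares $r_n$ with our lower bound for all honest regions.

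*Table 1. The Price of Honesty Without Measurement Error, for Gaussian Errors of Matérn Type and Bounded $n_i\ge2$*

| Error smoothness | Upper bound | Lower bound |
|---|---|---|
| $0<\alpha\le1/4$ | $(\log n/n)^{\alpha}$ | $n^{-\alpha}$ |
| $1/4<\alpha<1/2$ | $n^{-2\alpha/(4\alpha+1)}$ | same |
| $\alpha=1/2$ | $(n\log n)^{-1/3}$ | same |
| $1/2<\alpha<3/4$ | $n^{-2\alpha/3}$ | same |
| $3/4\le\alpha<1$ | $n^{-1/2+\epsilon}$, any $\epsilon>0$ | $n^{-1/2}$ |

For $\alpha>1/4$ the price is below Li's $n^{-1/4}$, although the error law is unknown. For $\alpha>3/5$ it is negligible beside the usual kernel error $n^{-2/5}$.

Several ingredients have precedents. Estimating the loss of a preliminary estimator by a U statistic follows Robins and van der Vaart (2006), who bound the remaining fine-scale error by assumption. Golovkine, Klutchnikoff, and Patilea (2021) used within-curve increments to estimate regularity and choose bandwidths. Close design points are a standard tool for variance estimation (Shen, Gao, Witten, and Han 2020), and Wang (2003) used a subject's other residuals to reduce the variance of a kernel estimator. To our knowledge, the coverage without smoothness and the bounds of Table 1 are new.

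Section 2 constructs the regions, and Section 3 gives their coverage and size. Section 4 contains the lower bounds. Section 5 treats measurement error of known variance, and Section 6 discusses study design. Two appendixes contain the proofs.

## 2. CONSTRUCTION OF THE REGIONS

### 2.1 Assumptions

Write $|\cdot|$ for the Euclidean norm. Coverage rests on three conditions.

a. Subject $i$ carries a random element $\Xi_i$, such as $(X_i,Z_i)$ in (1), and the $\Xi_i$ are iid. The $n_i$ are nonrandom. The times $t_{ij}$ are iid from an unknown continuous distribution $F$ on $[0,1]$ and are independent of the $\Xi_i$. Given all the $\Xi_i$ and $t_{ij}$, the records $(X_{ij},Y_{ij})$ are independent, each with a law determined by $(\Xi_i,t_{ij})$.

b. For a known $B_0$ and all $t$, $E(|X_{ij}|^2Y_{ij}^2\mid t_{ij}=t)\le B_0^2$ and $E(|X_{ij}|^4\mid t_{ij}=t)\le B_0^2$.

c. For a known $\kappa>0$ and all $t$, the eigenvalues of $\Gamma(t)=E(X_{ij}X_{ij}^T\mid t_{ij}=t)$ are at least $\kappa$.

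By condition a, visits are labeled in random order. Some condition like b is needed even for a single mean (Bahadur and Savage 1956). The target is $\beta(t)=\Gamma^{-1}(t)E(X_{ij}Y_{ij}\mid t_{ij}=t)$, which agrees with (1) when the errors there are independent of the covariates. Distances are measured by $\|g\|^2=\int|g|^2dF$.

Let $\hat\beta$ be any bounded estimator computed from a separate group of subjects, for example a truncated kernel estimator with a cross-validated bandwidth. All statements about our regions are conditional on $\hat\beta$. Define the residual scores and their mean by

$$U_{ij}=X_{ij}\{Y_{ij}-X_{ij}^T\hat\beta(t_{ij})\},\qquad u(t)=E(U_{ij}\mid t_{ij}=t)=\Gamma(t)\{\beta(t)-\hat\beta(t)\}.\tag{3}$$

Then $E(|U_{ij}|^2\mid t_{ij})\le B^2$ with $B=B_0(1+\sup|\hat\beta|)$. Because $\|\beta-\hat\beta\|\le\|u\|/\kappa$, it suffices to find an upper confidence bound for $\|u\|$.

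We use three further groups of $n$ subjects, each subject having $n_i\ge2$. Only two visits per subject are used. Their times are written $T,T'$, their scores $U,U'$, and $D=U-U'$. Fix an error probability $\gamma\in(0,1)$ and a tolerance $\zeta\in(0,1]$.

### 2.2 A Partition of the Time Axis

Let $H$ be the largest integer with $2^H\le n$. Take $2^H-1$ times from the first group. They cut $[0,1]$ into $2^H$ intervals, and merging runs of $2^{H-l}$ consecutive intervals gives the $2^l$ *cells* of level $l$. A cell $I$ of level $l$ has two halves $I^+$ and $I^-$ of level $l+1$, and an ancestor $I_k\supseteq I$ at each level $k\le l$. Put

$$\Lambda=\log(24n^2/\gamma),\qquad \eta_l=9(\Lambda2^l/n)^{1/2}.\tag{4}$$

Call $l\ge0$ *admissible* if $\eta_l\le\zeta/24$. If no level is admissible, we report the trivial bound $\hat r=B$.

### 2.3 Bounds on the Increments

Let $N_j(x)$ count the subjects of the second group for whom $T$ and $T'$ share a cell of level $j$ and $|D|>x$. Define

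$$\hat S_k(x)=\min\Big[1,\ \min_{0\le j\le k}\frac{8\cdot2^j\{N_j(x/2)+\Lambda\}}{n}\Big],\tag{5}$$

$$A_k(a)=\int_0^B2x\,\hat S_k\{\max(x,a)\}\,dx,\qquad M_k(a)=\Big\{\int_0^a4x^3\hat S_k(x)\,dx\Big\}^{1/2}.\tag{6}$$

The function $\hat S_k$ bounds the tail of an increment within a cell of level $k$. The minimum over $j$ lets the many distant pairs rule out large increments, which the few close pairs could not do.

### 2.4 A Confidence Bound for the Error

Choose an admissible level $L$, truncation points $a_k>0$, and weights $w_{lk}\ge0$ with $\sum_{k=0}^lw_{lk}=1$ for $0\le l<L$. For a subject in the third group and a cell $I$ of level $l<L$, let

$$\xi_I=2^{l/2}\{1_{I^+}(T)-1_{I^-}(T)\}\,D\sum_{k=0}^lw_{lk}2^k\,1\{T'\in I_k,\ |D|\le a_k\}.\tag{7}$$

This estimates a Haar coefficient of $u$, with the second visit serving as a control variate. Stack $U$ and all the $\xi_I$ into a vector $\xi$, written $\xi^{(i)}$ for subject $i$, and put

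$$Q=\frac1{n(n-1)}\sum_{i\ne i'}\langle\xi^{(i)},\xi^{(i')}\rangle.$$

With $\bar w_{lk}=\sum_{j\le k}2^jw_{lj}$, define

$$v=\frac1n\Big\{B^2+3\sum_{l<L}2^{l/2}\sum_{k\le l}w_{lk}\bar w_{lk}M_k(a_k)\Big\},\tag{8}$$

$$\Delta=\{5A_L(0)\}^{1/2}+\Big\{7\sum_{l<L}\sum_{k\le l}w_{lk}A_k(a_k)\Big\}^{1/2}+7(v/\gamma)^{1/2}.\tag{9}$$

The three terms bound the part of $u$ finer than level $L$, the effect of truncation, and the sampling error. They depend only on the first two groups. Select $(L,a,w)$ measurably from these groups so that $\Delta$ is at most twice its infimum. The bound and the region are

$$\hat r=\frac{\max(Q,0)^{1/2}+\Delta}{1-6\eta_L},\qquad \mathcal C=\{g:\|g-\hat\beta\|\le\hat r/\kappa\}.\tag{10}$$

## 3. COVERAGE AND SIZE OF THE REGIONS

**Theorem 1.** Under conditions a–c, $P(\beta\in\mathcal C)\ge1-\gamma$ for every $n$. If some level is admissible, then with probability at least $1-\gamma$,

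$$\|u\|\le\hat r\le(1+\zeta)\|u\|+3\Delta.\tag{11}$$

*Proof.* See Appendix A.

The next result needs no continuity of the coefficients, covariates, or errors.

**Theorem 2.** Fix a law satisfying a–c in which $X_{ij}$ is a bounded function of $(\Xi_i,t_{ij})$, and put $\tau^2=E\{Y_{ij}-E(Y_{ij}\mid\Xi_i,t_{ij})\}^2$. Suppose that $\sup|\hat\beta|$ is bounded in $n$. Then there are a constant $C$ and a sequence $\epsilon_n\to0$ such that, with probability at least $1-\gamma$,

$$\hat r\le C(\|\hat\beta-\beta\|+\tau)+\epsilon_n.$$

*Proof.* See Appendix A.

To obtain rates, write $\|\cdot\|_p$ for the $L_p$ norm of a random vector and consider the following condition. It plays no part in the construction or the coverage.

d. $U_{ij}=V_i(t_{ij})+R_{ij}$, where the process $V_i$ is determined by $\Xi_i$, $\|V_i(t)-V_i(t')\|_p\le K|F(t)-F(t')|^\alpha$ for all $t,t'$, and $\|R_{ij}\|_p\le\delta$.

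For $0<\alpha<3/4$, define

$$r_n=h_n^\alpha,\qquad h_n=\begin{cases}\log n/n,&0<\alpha\le1/4,\\ n^{-2/(4\alpha+1)},&1/4<\alpha<1/2,\\ (n\log n)^{-2/3},&\alpha=1/2,\\ n^{-2/3},&1/2<\alpha<3/4.\end{cases}\tag{12}$$

**Theorem 3.** For each $\alpha\in(0,3/4)$ there is a finite $p=p(\alpha)$ with the following property. If a–d hold and $n\ge n_0$, then with probability at least $1-\gamma$,

$$\|u\|\le\hat r\le(1+\zeta)\|u\|+C(\delta+r_n).$$

The constants $C$ and $n_0$ depend only on $\alpha,K,\gamma,\zeta$, and an upper bound for $B$.

*Proof.* See Appendix A.

**Corollary 1.** Let (1) and a–c hold, with $0<\alpha<3/4$ and $\sup|\hat\beta|$ bounded in $n$. Suppose that

- $F$ has a density bounded away from 0;
- the paths of $X_i$ lie in a fixed bounded set of $\alpha$-Hölder functions and are independent of the errors;
- $Z_i$ is Gaussian with bounded variance and $E\{Z_i(t)-Z_i(t')\}^2\le K|t-t'|^{2\alpha}$, and $W_{ij}\sim N(0,\tau^2)$.

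Then for large $n$, with probability at least $1-\gamma$,

$$\hat r\le(1+\zeta)\|u\|+C\{\tau+r_n+\|\hat\beta(T)-\beta(T)\|_p\}.$$

The last term can be dropped if the $\alpha$-Hölder norm of $\hat\beta-\beta$ is bounded in $n$.

*Proof.* We have $U=XZ+XW+XX^T(\beta-\hat\beta)$. Put the first term in $V$ and the second in $R$. Put the third in $V$ if it is Hölder, and in $R$ otherwise. ∎

*Remark 1.* Let $J(h)=\int_0^1\max(h,x)^{-2\alpha}dx$. This has order $1$, $\log(e/h)$, or $h^{1-2\alpha}$ according as $\alpha$ is below, equal to, or above $1/2$. Direct substitution in (12) gives

$$\{nh_n^{1/2}J(h_n)\}^{-1}\le Ch_n^{2\alpha},\tag{13}$$

and the two sides have the same order when $1/4<\alpha<3/4$. The left side is the sampling error of $Q$ at resolution $h_n$ when $u$ is small, and the right side is the slack in (2). For $\alpha\le1/4$ the limit is different: hardly any subject has two visits closer than $1/n$.

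*Remark 2.* Condition d for one $\alpha$ implies it for every smaller $\alpha$. If it holds for some $\alpha\ge3/4$ and every $p$, with $K$ and $\delta$ depending on $p$, then Theorem 3 holds with $r_n=n^{-1/2+\epsilon}$ for any $\epsilon>0$. This gives the last row of Table 1.

*Remark 3.* A band of shrinking width cannot cover $\beta(t)$ at every $t$ without some regularity, because changing $\beta$ on a sufficiently small set is undetectable. A slightly weaker statement does hold. By Markov's inequality, on the event $\beta\in\mathcal C$,

$$F\{t:|\hat\beta(t)-\beta(t)|>\hat r/(\kappa\sqrt q)\}\le q\qquad\text{for all }q\in(0,1).$$

Thus (10) yields bands that miss at most a prescribed fraction of the time axis, a criterion studied under smoothness assumptions by Cai, Low, and Ma (2014).

## 4. LOWER BOUNDS FOR ALL HONEST REGIONS

Let $P_0$ be any law of the form (1) with the following properties.

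- The coefficient curve $\beta^0$ is bounded.
- The covariates are bounded, include an intercept, satisfy c, and are independent of the errors.
- $F$ has a density bounded away from 0 and infinity, and $n_i\le m$ for a fixed $m$.
- $W_{ij}\sim N(0,\tau^2)$, where $\tau\in[0,1]$ may depend on $n$.
- $Z_i$ is a stationary Gaussian process whose spectral density lies between two positive multiples of $(1+\omega^2)^{-\alpha-1/2}$, with $0<\alpha<1$.

The last condition is what we mean by Matérn type. It implies the increment bound in Corollary 1. The exponential covariance corresponds to $\alpha=1/2$.

Let $r_n^*$ be the last column of Table 1. That is, $r_n^*=n^{-\alpha}$ for $\alpha\le1/4$, $r_n^*=r_n$ for $1/4<\alpha<3/4$, and $r_n^*=n^{-1/2}$ for $\alpha\ge3/4$.

**Theorem 4.** Let $\gamma<1/3$, and let $B_0$ be a sufficiently large constant. Let $\mathcal C_n$ be any region, of any shape, that is based on $n$ subjects and has coverage at least $1-\gamma$ under every law satisfying a–c with design distribution $F$. There is a $c>0$, not depending on $n$, $\tau$, or the region, such that for all large $n$,

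$$P_0\{\operatorname{diam}\mathcal C_n\ge c(\tau+r_n^*)\}\ge1-3\gamma.$$

*Proof.* See Appendix B.

*Remark 4.* The bound holds at each such $P_0$, however smooth $\beta^0$ is, and even for a region designed with $P_0$ in mind. Multiplying $n$ by a constant does not change the order of $r_n^*$. The term $\tau+r_n$ in Corollary 1 is therefore optimal for $1/4<\alpha<3/4$. In this range, neither knowledge of $\alpha$ nor any bounded number of additional visits would improve its order.

## 5. MEASUREMENT ERROR OF KNOWN VARIANCE

By Theorem 4, measurement error of unknown size prevents the region from shrinking. The precision of an assay is often known, however, even though the variation between subjects is not. We express this as follows.

e. $X_{ij}=X_i(t_{ij})$ and $Y_{ij}=Y_i(t_{ij})+W_{ij}$, where $X_i$ and $Y_i$ are determined by $\Xi_i$. Given $(\Xi_i,t_{ij})$, the error $W_{ij}$ has mean 0 and variance at least a known $\tau_0^2$. Also $E(|X_{ij}|^4Y_{ij}^4\mid t_{ij})\le B_0^4$ and $E(|X_{ij}|^8\mid t_{ij})\le B_0^4$.

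Fix an admissible $L$. Let $\hat\mu$ be the average, over the second group, of the vector with components $2^{L/2}1_I(T)U$, where $I$ runs over the cells of level $L$. Let $G$ be the average of

$$2^{L-1}\,1\{T,T'\text{ share a cell of level }L\}\,\{|D|^2-\tau_0^2(|X|^2+|X'|^2)\},$$

where $X,X'$ are the covariates at the two visits. With $s=\{6\cdot2^L/(n\gamma)\}^{1/2}$ and $B_1=2B^2+\tau_0^2B_0$, put

$$\tilde r^2=(1-\eta_L)^{-1}\{(|\hat\mu|+Bs)^2+\max(G,0)+B_1s\}.$$

**Theorem 5.**

(i) Under a–c and e, $P(\|\beta-\hat\beta\|\le\tilde r/\kappa)\ge1-\gamma$.

(ii) Suppose also that the conditional variance of $W_{ij}$ equals $\tau_0^2$, and that the scores $U_{ij}-X_{ij}W_{ij}$ satisfy d with $p=2$ and $0<\alpha\le1$. If $B$ is bounded in $n$ and $2^L$ has order $n^{1/(4\alpha+1)}$, then for large $n$, with probability at least $1-\gamma$,

$$\tilde r\le C(\|u\|+\delta+n^{-\alpha/(4\alpha+1)}).$$

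(iii) In the setting of Theorem 4, fix $\tau=\tau_0\in(0,1]$. Require coverage only for laws that satisfy a–c and e with $W_{ij}\sim N(0,\tau_0^2)$. Then for large $n$,

$$P_0\{\operatorname{diam}\mathcal C_n\ge cn^{-\alpha/(4\alpha+1)}\}\ge1-3\gamma.$$

*Proof.* See Appendix A for (i) and (ii), and Appendix B for (iii).

## 6. CONSEQUENCES FOR STUDY DESIGN

In their analysis of CD4 depletion, Wu et al. (1998) assumed that the derivatives of the coefficient curves were bounded by 3. Our results identify two things that can replace such an assumption for $L_2$ inference. One is knowledge of the assay variance, unless that variance is negligible. The other is that some visits of the same subject fall close together, as they do under iid sampling. The argument of Section B.4 shows that, with a fixed minimum gap between visits, honest regions do not shrink at the Gaussian laws of Section 4.

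The results have limits. We have not closed the gaps in the first and last rows of Table 1, and we have not determined the optimal size when the $n_i$ grow. The constants in (4)–(9) were chosen for ease of proof. The region (10) is valid for every $n$, but with these constants it is informative only in very large samples, and a version for cohorts of a few hundred subjects would need sharper calibration.

## APPENDIX A: COVERAGE AND UPPER BOUNDS

### A.1 Proof of Theorem 1

Because $\|u\|\le B$, we may assume that some level is admissible.

**Lemma A.1.** With probability at least $1-\gamma/3$, $|2^lF(I)-1|\le\eta_l$ for every cell $I$ of every admissible level $l$.

*Proof.* The $F$-masses of the $2^H$ intervals are distributed as iid standard exponential variables divided by their sum. An average of $q$ such variables differs from 1 by more than $x\le1$ with probability at most $2e^{-qx^2/4}$. For $q=2^{H-l}>n2^{-l-1}$ and $x=\eta_l/3$, this is at most $2e^{-\Lambda}$. There are fewer than $2n$ cells, and $4ne^{-\Lambda}\le\gamma/3$. Outside the exceptional event, $2^lF(I)$ is a ratio of two numbers within $\eta_l/3$ of 1. ∎

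From now on, condition on a partition with this property. Let $D_k$ be the difference of two scores from one subject, where the first time $T$ has law $F$ and the second is drawn from $F$ restricted to the level $k$ cell containing $T$. Both times have marginal law $F$. Put $S_k(x)=P(|D_k|>x)$.

**Lemma A.2.** With probability at least $1-\gamma/3$, for all admissible $k$ and all $x\ge0$,

$$S_k(x)\le\hat S_k(x)\le40\min_{j\le k}\{S_j(x/2)+\Lambda2^j/n\}.\tag{A.1}$$

*Proof.* The count $N_j(x)$ is binomial, with a success probability $p_j(x)$ satisfying

$$(1-\eta_j)S_j(x)\le2^jp_j(x)\le(1+\eta_j)S_j(x).$$

For fixed $j$, the quantile transformation represents $N_j(x)$, for all $x$ at once, as the number of $n$ iid uniform variables that fall below $p_j(x)$. A binomial variable with mean $\nu$ lies in $[\nu/2-\Lambda,\,2\nu+2\Lambda]$ except with probability $2e^{-\Lambda}$, by the Chernoff and Bernstein inequalities. Apply this for $\nu=1,\ldots,n$ and every admissible $j$, and use monotonicity between consecutive $\nu$. Except with probability $2n^2e^{-\Lambda}\le\gamma/3$,

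$$np_j(x)\le2N_j(x)+3\Lambda,\qquad N_j(x)\le2np_j(x)+4\Lambda$$

for all $j$ and $x$. The second inequality gives the right side of (A.1). The first gives $S_j(x)\le4\cdot2^j\{N_j(x)+\Lambda\}/n$.

It remains to show that $S_k(x)\le2S_j(x/2)$ for $j\le k$. The two times defining $D_k$ lie in one cell of level $j$. Draw a third time from $F$ restricted to that cell, together with a third score $U''$ from the same subject. Both $U-U''$ and $U'-U''$ have the law of $D_j$, and the triangle inequality gives the claim. ∎

Now condition also on the second group, and assume (A.1). The tuning constants are then fixed. Let $\theta=E\xi$.

**Lemma A.3.** $\big||\theta|-\|u\|\big|$ is at most $6\eta_L\|u\|$ plus the first two terms of (9).

*Proof.* Let $u_I$ be the $F$-average of $u$ on $I$, and let $\Pi_l$ be the orthogonal projection that replaces a function by its averages on the cells of level $l$.

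*Step 1: the fine scales.* Put $g_{k,a}(T)=E(|D_k|1\{|D_k|>a\}\mid T)$. Write $|D_k|=\min(|D_k|,B)\max(1,|D_k|/B)$, and note that $E(|D_k|^2\mid T)\le4B^2$. The Cauchy–Schwarz inequality and (A.1) give

$$\|g_{k,a}\|^2\le5E[\min(|D_k|,B)^21\{|D_k|>a\}]\le5A_k(a).\tag{A.2}$$

Because $u(T)-\Pi_Lu(T)=E(D_L\mid T)$, we get $\|u-\Pi_Lu\|^2\le5A_L(0)$.

*Step 2: the Haar coefficients.* Let $\theta^\circ$ be the vector consisting of $\int u\,dF$ and, for all cells of level below $L$,

$$\theta_I^\circ=s_I(u_{I^+}-u_{I^-}),\qquad s_I=\{1/F(I^+)+1/F(I^-)\}^{-1/2}.$$

By orthogonality, $|\theta^\circ|=\|\Pi_Lu\|$. Let $\theta'$ be the mean of $\xi$ with the truncation in (7) removed. Its first component is $\int u\,dF$. For $I$ of level $l$, $\theta_I'=\sum_kw_{lk}\theta'_{Ik}$, where

$$\theta'_{Ik}=2^{l/2+k}F(I_k)\{F(I^+)(u_{I^+}-u_{I_k})-F(I^-)(u_{I^-}-u_{I_k})\}.$$

The numbers $2^{l/2+k}F(I_k)F(I^\pm)$ equal $2^{-l/2-1}$ up to a relative error $3\eta_{l+1}$, and $s_I$ equals it up to a relative error $\eta_{l+1}$. Hence

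$$|\theta'_{Ik}-\theta^\circ_I|\le4\eta_{l+1}2^{-l/2-1}(|u_{I^+}-u_{I_k}|+|u_{I^-}-u_{I_k}|).$$

Summing squares over the cells of level $l$ gives

$$\sum_I|\theta'_{Ik}-\theta^\circ_I|^2\le\frac{16\eta_{l+1}^2}{1-\eta_{l+1}}\|(\Pi_{l+1}-\Pi_k)u\|^2\le18\eta_{l+1}^2\|u\|^2.$$

Average over $k$ by convexity and use $\sum_{l<L}\eta_{l+1}^2\le2\eta_L^2$. The result is $|\theta'-\theta^\circ|\le6\eta_L\|u\|$.

*Step 3: truncation.* From (7),

$$|\theta_I-\theta_I'|\le(1+\eta_L)2^{l/2}\sum_kw_{lk}\int_Ig_{k,a_k}\,dF.$$

By convexity, the Cauchy–Schwarz inequality, and (A.2), the sum of squares over level $l$ is at most $5(1+\eta_L)^3\sum_kw_{lk}A_k(a_k)$. Since $5(1+\eta_L)^3\le7$, the second term of (9) bounds $|\theta-\theta'|$. The triangle inequality combines the three steps. ∎

**Lemma A.4.** With probability at least $1-\gamma/3$, $\big|\max(Q,0)^{1/2}-|\theta|\big|\le7(v/\gamma)^{1/2}$.

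*Proof.* Let $\chi_k=1\{T'\in I_k,|D|\le a_k\}$. Expanding the square gives

$$\Big(\sum_kw_{lk}2^k\chi_k\Big)^2\le2\sum_kw_{lk}\bar w_{lk}2^k\chi_k,$$

and therefore

$$E|\xi_I|^2\le2(1+\eta_L)^2\sum_kw_{lk}\bar w_{lk}E[|D_k|^21\{|D_k|\le a_k\}\mid T\in I].$$

By (A.1), $E[|D_k|^41\{|D_k|\le a\}]\le M_k(a)^2$. The inequalities of Minkowski and Jensen, with $F(I)\ge(1-\eta_L)2^{-l}$, then give

$$\Big\{\sum_{I\text{ of level }l}(E|\xi_I|^2)^2\Big\}^{1/2}\le3\cdot2^{l/2}\sum_kw_{lk}\bar w_{lk}M_k(a_k).\tag{A.3}$$

Let $\tilde\xi$ be an independent copy of $\xi$. At most one $\xi_I$ is nonzero on each level, so the left side of (A.3) bounds the $L_2$ norm of the contribution of level $l$ to $\langle\xi,\tilde\xi\rangle$. The component $U$ contributes at most $B^2$. Thus $\|\langle\xi,\tilde\xi\rangle\|_2\le nv$.

This norm is the Frobenius norm of $E\xi\xi^T$, so it bounds the Frobenius and operator norms of $\Sigma=\operatorname{cov}(\xi)$. The Hoeffding decomposition gives $EQ=|\theta|^2$ and

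$$\operatorname{var}Q=\frac{4\theta^T\Sigma\theta}{n}+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}\le4v|\theta|^2+4v^2.$$

By Chebyshev's inequality, $|Q-|\theta|^2|\le2(3/\gamma)^{1/2}(|\theta|\sqrt v+v)$ with probability at least $1-\gamma/3$. The difference in the lemma is at most $|Q-|\theta|^2|/|\theta|$ and also at most $|Q-|\theta|^2|^{1/2}$. Use the first bound when $|\theta|\ge\sqrt v$ and the second otherwise. Both give at most $4(3v/\gamma)^{1/2}\le7(v/\gamma)^{1/2}$. ∎

With probability at least $1-\gamma$, the conclusions of all four lemmas hold, and then

$$\big|\max(Q,0)^{1/2}-\|u\|\big|\le6\eta_L\|u\|+\Delta.$$

Since $6\eta_L\le\zeta/4$, this implies (11). ∎

For Theorems 2 and 3 it suffices, on the same event, to exhibit one choice of $(L,a,w)$ with a small $\Delta$.

### A.2 Proof of Theorem 2

Put $U^\circ(t)=X(t)\{E(Y\mid\Xi,t)-X^T(t)\beta(t)\}$. This square-integrable process does not depend on $\hat\beta$, and $\|U-U^\circ(T)\|_2\le C(\tau+\|\hat\beta-\beta\|)$.

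Finite sums of terms $A(\Xi)g\{F(t)\}$, with $A$ square integrable and $g$ Lipschitz, are dense in the $L_2$ space of $(\Xi,T)$. Cells of level $L$ have mass at most $2^{1-L}$. Thus for each $\epsilon>0$ there is a fixed $L$ such that

$$\|D_L\|_2\le C(\tau+\|\hat\beta-\beta\|)+\epsilon.$$

This $L$ is admissible for large $n$. Take $w_{l0}=1$ and $a_0=n^{1/4}$. By (A.1), $A_L(0)\le160\|D_L\|_2^2+o(1)$. By (A.1) and $S_0(x)\le4B^2/x^2$, $A_0(a_0)=o(1)$. Finally, $M_0(a_0)\le a_0^2$ gives $v=o(1)$. These bounds are nonrandom, $\epsilon$ is arbitrary, and $\|u\|\le C\|\hat\beta-\beta\|$. The theorem follows from (11). ∎

### A.3 Proof of Theorem 3

If $\delta>1$, the choice $L=0$ gives $\Delta\le C\le C\delta$. Otherwise, let $L$ be the largest admissible level with $2^{-\alpha L}\ge\max(\delta,r_n)$, and put $\rho=2^{-\alpha L}$. Admissibility allows $2^L$ up to a constant multiple of $n/\log n$, and $1/h_n\le Cn/\log n$. Hence $\rho\le C(\delta+r_n)$. Condition d gives

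$$\|D_j\|_p\le2K2^{-\alpha j}+2\delta\le C2^{-\alpha j},\qquad j\le L.\tag{A.4}$$

*Choice of exponents.* Put $\lambda=0$ if $\alpha<1/2$. Otherwise fix $\lambda\in(2\alpha-1,1/2)$, which is possible because $\alpha<3/4$. Then

$$\Lambda2^L/n\le C2^{-\lambda L}=C\rho^{\lambda/\alpha}.\tag{A.5}$$

For $\lambda=0$ this follows from admissibility, and otherwise from $2^L\le(n\log n)^{2/3}$.

Since $(1+\lambda)/\alpha>2$, we can fix $b<1/\alpha$ so close to $1/\alpha$ that $b+\lambda/\alpha>2$ and $b(\alpha+1/4)\ge1$. Now fix $p>\max\{4,2/(1-\alpha b)\}$, and put

$$\epsilon=\min\{p(1-\alpha b),\ b+\lambda/\alpha\}-2>0.$$

*Choice of tuning constants.* With $z_k=2^{L-k}$, take

$$a_k=2^{-\alpha k}z_k^{1/4}=\rho z_k^{\alpha+1/4},\qquad w_{lk}=\frac{2^{(2\alpha-1)k}}{J_l},\qquad J_l=\sum_{k\le l}2^{(2\alpha-1)k}.$$

The sum $J_l$ has the order of $J(2^{-l})$. Apply (A.1) with $2^{L-j}=y$, together with (A.4), (A.5), and Markov's inequality. For every power of two $y\in[z_k,2^L]$ and every $x>0$,

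$$\hat S_k(\rho x)\le C\{(y^\alpha/x)^p+\rho^{\lambda/\alpha}/y\}.\tag{A.6}$$

*The first two terms of $\Delta$.* For $x\ge z_k^{\alpha+1/4}$, let $y$ be the largest power of two not exceeding $\min(x^b,2^L)$. Then $y\ge z_k$. Put $x'=\min(x,1/\rho)\ge1$. We have $y\le x^b$, $y\ge(x')^b/2$, and $\rho\le1/x'$. So (A.6) gives

$$\hat S_k(\rho x)\le C(x')^{-2-\epsilon}\le C(x^{-2-\epsilon}+\rho^{2+\epsilon}).$$

Substituting in (6) and using $\rho\le z_k^{-\alpha}$,

$$A_k(a_k)\le C\rho^2\{(a_k/\rho)^{-\epsilon}+\rho^\epsilon\}\le C\rho^2z_k^{-\alpha\epsilon}.$$

Because $z_k\ge2^{L-l}$ for $k\le l$, the double sum in (9) is at most $C\rho^2$. Because $a_L=\rho$, also $A_L(0)\le\rho^2+A_L(\rho)\le C\rho^2$.

*The third term.* Use (A.6) with $y=z_k$, together with $\hat S_k\le1$ and $p>4$:

$$M_k(a_k)^2\le C\int_0^\infty x^3\min\{1,(2^{-\alpha k}/x)^p\}\,dx+Ca_k^4/z_k\le C2^{-4\alpha k}.$$

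Also $\bar w_{lk}\le C2^{2\alpha k}/J_l$, so the inner sum in (8) is at most $C/J_l$. For $\alpha<3/4$, the sum of $2^{l/2}/J_l$ over $2^l\le1/h_n$ has the order of its last term. By (13),

$$v\le\frac Cn\Big(1+\sum_{l<L}\frac{2^{l/2}}{J_l}\Big)\le\frac{C}{nh_n^{1/2}J(h_n)}\le Cr_n^2.$$

Thus $\Delta\le C(\delta+r_n)$, and (11) completes the proof. ∎

### A.4 Proof of Theorem 5, Parts (i) and (ii)

Condition on the event of Lemma A.1. The vector $\mu=E\hat\mu$ satisfies $|\mu|^2=\sum_I2^LF(I)^2|u_I|^2$, which lies between $(1-\eta_L)\|\Pi_Lu\|^2$ and $(1+\eta_L)\|\Pi_Lu\|^2$. Also $E|\hat\mu-\mu|^2\le2^LB^2/n$ and $\operatorname{var}G\le2\cdot2^LB_1^2/n$. Except with conditional probability $2\gamma/3$,

$$|\hat\mu-\mu|\le Bs,\qquad|G-EG|\le B_1s.$$

Let $D^\circ$ be the difference between the two scores after removing $XW$ from each. By conditions a and e,

$$EG\ge\sum_I2^{L-1}F(I)^2E(|D^\circ|^2\mid T,T'\in I).\tag{A.7}$$

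Jensen's inequality gives $E(|D^\circ|^2\mid T,T')\ge|u(T)-u(T')|^2$. The right side of (A.7) is therefore at least $(1-\eta_L)\|u-\Pi_Lu\|^2$. Adding the bounds for $\|\Pi_Lu\|^2$ and $\|u-\Pi_Lu\|^2$ gives $\|u\|\le\tilde r$, which proves (i).

Under the conditions of (ii), (A.7) is an equality, and condition d gives $EG\le C(2^{-2\alpha L}+\delta^2)$. On the same event,

$$\tilde r^2\le C(\|u\|^2+\delta^2+2^{-2\alpha L}+s+s^2).$$

Both $2^{-2\alpha L}$ and $s$ have order $n^{-2\alpha/(4\alpha+1)}$. ∎

## APPENDIX B: LOWER BOUNDS

### B.1 Reduction to Testing

Suppose that a prior on laws has two properties.

- With prior probability at least $1-\gamma/2$, the law belongs to the class over which coverage is required and has $\|\beta-\beta^0\|\ge d_n$.
- The resulting mixture law of the data is within total variation distance $\gamma/2$ of the law under $P_0$.

Under the mixture, $\mathcal C_n$ contains a point at distance at least $d_n$ from $\beta^0$ with probability at least $1-3\gamma/2$. Under $P_0$, this event has probability at least $1-2\gamma$, and $\mathcal C_n$ contains $\beta^0$ with probability at least $1-\gamma$. Hence $P_0(\operatorname{diam}\mathcal C_n\ge d_n)\ge1-3\gamma$.

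The priors below add a bounded function to the intercept and keep the fourth moments of the errors uniformly bounded. The moment conditions in b and e therefore hold when $B_0$ is large.

We also use the standard bound

$$\mathrm{TV}\{N(0,\Sigma_0),N(0,\Sigma_1)\}\le2\,\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_{\rm Fr},\tag{B.1}$$

where $\|\cdot\|_{\rm Fr}$ is the Frobenius norm. It is trivial if that norm exceeds $1/2$. Otherwise it follows from Pinsker's inequality and $x-\log(1+x)\le x^2$ for $|x|\le1/2$.

### B.2 Splitting the Error Process

Fix a smooth function $\varphi$ with support in $(0,1)$, $0\le\varphi\le1$, and $\varphi(1/2)=1$. For an integer $1/h$, put $\varphi_j(t)=\varphi(t/h-j)$, $0\le j<1/h$.

The reproducing kernel norm $\|\cdot\|_Z$ of $Z$ is equivalent to the Sobolev norm of order $\alpha+1/2$ on the line. Integer translates of $\varphi$ are orthogonal in the Sobolev space of order 2, whose norm is stronger. Rescaling in the Fourier integral therefore gives

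$$\Big\|\sum_jx_j\varphi_j\Big\|_Z^2\le Ch^{-2\alpha}\sum_jx_j^2.\tag{B.2}$$

In the same way, any translate of $\varphi(\cdot/h')$, with $0<h'\le1$, has squared norm at most $C(h')^{-2\alpha}$.

For a finite linear combination $\mathcal L$ of point evaluations, $(\mathcal Lg)^2\le\|g\|_Z^2\operatorname{var}(\mathcal LZ)$. Maximizing over unit vectors $x$ in (B.2) gives $\sum_j(\mathcal L\varphi_j)^2\le Ch^{-2\alpha}\operatorname{var}(\mathcal LZ)$. Thus there is a $c_0>0$ such that, whenever $\epsilon\le c_0h^\alpha$, we may write in distribution

$$Z_i=Z_i'+\epsilon\sum_jg_{ij}\varphi_j,\tag{B.3}$$

where the $g_{ij}$ are iid standard normal and $Z_i'$ is an independent centered Gaussian process.

### B.3 A Component Shared by All Subjects

Draw iid standard normal $g_j$ once. Add $\psi=\epsilon\sum_jg_j\varphi_j$ to the intercept, and replace each $Z_i$ by $Z_i'$.

Condition on the times and covariates. Let $\Sigma_i$ be the error covariance matrix of subject $i$ under $P_0$. Let $\Phi_i$ be the matrix of values of the $\varphi_j$ at that subject's times, and put $\Omega_i=\Phi_i^T\Sigma_i^{-1}\Phi_i$. Under the mixture, the outcomes are Gaussian with the same mean as under $P_0$. By (B.3), the diagonal covariance blocks are again $\Sigma_i$. The off-diagonal blocks are $\epsilon^2\Phi_i\Phi_{i'}^T$. Applying (B.1) and averaging over the independent designs,

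$$\mathrm{TV}^2\le4\epsilon^4\sum_{i\ne i'}\operatorname{tr}(E\Omega_i\,E\Omega_{i'}).\tag{B.4}$$

The entry $(\Omega_i)_{jj}$ is at most $\|g\|_Z^2$ for any $g$ that agrees with $\varphi_j$ at the times of subject $i$. It vanishes if no visit falls in $(jh,jh+h)$, and it is always at most $Ch^{-2\alpha}$ by (B.2).

For a visit at $t$, let $d_t$ be the distance to the subject's nearest other visit, with $d_t=1$ if there is none. If $t$ is the only visit in $(jh,jh+h)$, take $g=\varphi_j(t)\varphi\{1/2+(\cdot-t)/d_t\}$, which gives the bound $Cd_t^{-2\alpha}$. If there are several, each has $d_t\le h$. In all cases,

$$(\Omega_i)_{jj}\le C\sum_{\text{visits }t\in(jh,jh+h)}\max(h,d_t)^{-2\alpha}.$$

The design density is bounded and $n_i\le m$, so $E(\Omega_i)_{jj}\le ChJ(h)$.

The matrix $\Omega_i$ is positive semidefinite with at most $m$ nonzero diagonal entries. Hence $\Omega_i\preceq m\operatorname{diag}(\Omega_i)$, and every eigenvalue of $E\Omega_i$ is at most $ChJ(h)$. The dimension is $1/h$, so (B.4) gives

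$$\mathrm{TV}\le Cn\epsilon^2h^{1/2}J(h).$$

For $1/4<\alpha<3/4$, take $1/h=\lceil1/h_n\rceil$ and $\epsilon=ch^\alpha$, and recall that the two sides of (13) have the same order. For $\alpha\ge3/4$, take $h=1$ and $\epsilon=cn^{-1/2}$. In both cases $\mathrm{TV}\le\gamma/2$ when $c$ is small.

Moreover, $\sup|\psi|\le1$ with prior probability tending to 1. Also $\|\psi\|^2\ge c'\epsilon^2h\sum_jg_j^2$, which exceeds a fixed multiple of $\epsilon^2$ with prior probability at least $1-\gamma/4$. Section B.1 gives the bound $cr_n^*$ for every $\alpha>1/4$.

### B.4 Noise Replaced by Oscillation

**Lemma B.1.** Suppose that the outcomes contain an additive term $\sigma(t_{ij})N_{ij}$, where $\sigma$ is bounded and the $N_{ij}$ are standard normal and independent of each other and of everything else. Then there is a prior on laws, each shifting the intercept by a bounded function of norm $(2/\pi)^{1/2}\|\sigma\|$, whose mixture is within total variation distance $C/n$ of the original law of the data.

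*Proof.* Divide $[0,1]$ into $n^3$ equal intervals. Let $\chi(t)$ be an independent random sign on each interval, drawn once by the prior. Let $N_i(t)$ be an independent standard normal value on each interval, drawn separately for each subject and included in $\Xi_i$. Replace $\sigma(t_{ij})N_{ij}$ by $\sigma(t_{ij})\chi(t_{ij})|N_i(t_{ij})|$.

Given $\chi$, this shifts the intercept by $(2/\pi)^{1/2}\sigma\chi$. If no two visits in the sample share an interval, then under the mixture the variables $\chi(t_{ij})|N_i(t_{ij})|$ are iid standard normal. The exceptional event has probability at most $C(mn)^2/n^3$. ∎

Applying Lemma B.1 to the measurement errors, and then Section B.1, gives the bound $c\tau$.

Next take $\epsilon=ch^\alpha$ in (B.3), with $c\le c_0$, and put $\sigma=\epsilon\sum_j\varphi_j$. Then $\|\sigma\|$ has order $\epsilon$. Let $P_1$ be the law in which the last term of (B.3) is replaced at each visit by $\sigma(t_{ij})N_{ij}$. Lemma B.1 applies to $P_1$, so it remains to compare $P_1$ with $P_0$.

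Given the times, the two covariance matrices differ only for pairs of visits of one subject that lie in the same interval $(jh,jh+h)$. Each such entry differs by at most $\epsilon^2$, and the expected number of such pairs is at most $Cnh$.

For $\alpha\le1/4$, take $h$ to be a small multiple of $1/n$. Then $\mathrm{TV}(P_0,P_1)\le Cnh\le\gamma/4$, and we obtain the bound $cn^{-\alpha}$. Using whichever construction gives the larger of $\tau$ and $r_n^*$ proves Theorem 4.

For Theorem 5(iii), the covariance matrix under $P_0$ is at least $\tau_0^2$ times the identity. By (B.1),

$$\mathrm{TV}(P_0,P_1)\le C\tau_0^{-2}\epsilon^2(nh)^{1/2}.$$

This is at most $\gamma/4$ when $1/h=\lceil n^{1/(4\alpha+1)}\rceil$ and $c$ is small. The alternatives supplied by Lemma B.1 change only the subjects' trajectories and retain the $N(0,\tau_0^2)$ measurement errors. Section B.1 gives the bound $cn^{-\alpha/(4\alpha+1)}$. ∎

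Finally, suppose that a subject's visits, instead of being iid, have bounded marginal densities and are always at least $h_0$ apart. For a fixed $h\le h_0$, the laws of the data under $P_0$ and $P_1$ coincide, and the proof of Lemma B.1 is unchanged. The diameter of an honest region then stays above a positive constant with probability at least $1-3\gamma$, as stated in Section 6.
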